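# The Cost of Learning in Nearest Neighbor Search through Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nearest neighbor search among $n$ objects that can be accessed only through similarity comparisons, and whose ranks satisfy approximate triangle inequalities with disorder constant $D$. Published lower bounds for this problem treat the learning phase as free. We ask how many questions that phase needs if each search may ask $Q$ questions. For $Q$ between roughly $D$ and $D^2$, we show that the answer is
$$n\cdot\min\{D^2,\;D^{7/2}/Q\}$$
up to logarithmic factors. Relaxing the search budget from $D$ to $D^{3/2}$ therefore saves essentially nothing, and the two phases balance at $D^{7/4}$ questions per object. We also show that finding the nearest neighbor of every database object takes $\tilde\Theta(nD^{7/4})$ questions, where the best published bound is $\tilde O(nD^3)$. The lower bounds hold for Euclidean inputs, even if the oracle reports numerical distances.

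## I. Introduction

Suppose that a collection of pictures must be indexed by people who can only say which of two pictures looks more like a third. Their answers are needed twice. A learning phase builds the index, and a search phase locates each query in it. The questions cost the same in both phases, so the designer needs to know how much of one can be exchanged for the other.

Tschopp and Diggavi [1] analyzed both phases in terms of the disorder constant $D$, which measures how far ranks are from obeying the triangle inequality. Their scheme spends $\tilde O(D^3)$ questions per object on learning and $\tilde O(D^3)$ on each search. Their lower bound grants the algorithm every answer about the database in advance, so it says nothing about the price of learning.

We determine that price for search budgets below $D^2$. The algorithm rests on one observation. In a hierarchy of samples, an object can be related directly to its grandparent, so the factor $D$ in the triangle inequality is paid only once every *two* levels. Consecutive levels may then differ in density by $\sqrt D$ rather than $D$. The lower bound shows that no further polynomial saving is possible. It uses a space in which a close pair can be planted in many places, while any one question detects very few of them.

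### A. Relationship to published works

Goyal, Lifshits and Schütze [2] introduced the disorder constant. Their walks need $O(n^2\log n)$ learning questions and, if a small error probability is allowed, $\tilde O(D)$ search questions. Lifshits and Zhang [3] gave a deterministic scheme with $O(nD^7\log^2 n)$ learning and $O(D^4\log n)$ search questions. The bounds $\tilde O(nD^3)$ and $\tilde O(D^3)$ appear in [1] and its conference version [4]. The search lower bounds stated there concern algorithms that never err, whereas we allow errors. We know of no earlier lower bound on learning in terms of $D$.

Sampling at geometrically increasing densities goes back to Karger and Ruhl [5], and was adapted to ranks in [1]. Our auxiliary Lemma 2 combines these ideas with the walks of [2]. Hiding one unusually short distance is a standard device in lower bounds (see, e.g., [6, Section 6]). The difficulty here is that the disorder inequalities force one short distance to shorten many others.

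Comparison trees [7] are analyzed under metric expansion conditions, which we do not assume. Baron and Darling [8] suggest that a condition on $D$ might guarantee near-linear work for nearest neighbor descent. Theorem 3 gives the best possible dependence on $D$ for any method that computes the exact nearest neighbor graph.

## II. Definitions and Problem Statement

Let $\mathcal T$ be a database of $n$ objects, let $q$ be a query, and put $\mathcal T^+=\mathcal T\cup\{q\}$. A *question* asks which of $y,z$ is closer to $x$. There are no ties. The *rank* $r_x(y)$ is the position of $y$ when $\mathcal T^+$ is sorted by distance from $x$, with $r_x(x)=0$. Put
$$\sigma(x,y)=\min\{r_x(y),r_y(x)\}.$$

**Definition 1.** The *disorder* is at most $D$ if $r_x(y)\le D(\sigma(x,z)+\sigma(z,y))$ for all $x,y,z\in\mathcal T^+$. The *asymmetry* is $\kappa=\max_{x\ne y}r_x(y)/r_y(x)$.

This is the conjunction of the four inequalities in [1]. It implies $\kappa\le D$.

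**Definition 2.** An *$(L,Q)$-scheme* is a randomized algorithm that knows $D$, asks at most $L$ questions about $\mathcal T$ before seeing $q$, and asks at most $Q$ questions afterwards. For every fixed $\mathcal T^+$ of disorder at most $D$, it returns the nearest neighbor of $q$ with probability at least $2/3$.

Our algorithms succeed with high probability (w.h.p.), meaning at least $1-1/n$. Their searches ask only questions centered at $q$. Our lower bounds allow arbitrary questions. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

## III. Contributions

We first give a family of schemes, valid for arbitrary and possibly non-metric rankings.

**Theorem 1.** *For every $1\le k\le D$, there is a scheme that succeeds w.h.p. with*
$$L=O\big(n\min\{D^2,D^{5/2}/k\}\log^3n\big),\qquad Q=O(Dk+D\log^2n).$$

These schemes store $\tilde O(nD)$ identifiers, which is more than in [1]. Our main result is that their learning cost is optimal up to logarithmic factors.

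**Theorem 2.** *There are constants $c,D_0$ with the following property. If $D\ge D_0$, $n\ge D^4$ and $1\le Q\le D^2/\log^cD$, then every $(L,Q)$-scheme has*
$$L\ \ge\ \frac{n\min\{D^2,\;D^{7/2}/Q\}}{\log^cD}.$$
*This holds even for Euclidean inputs (of unrestricted dimension) with $\kappa\le\log^cD$, and even if each question reveals the two distances it compares.*

In particular, the least possible value of $\max\{L/n,Q\}$ is $\tilde\Theta(D^{7/4})$. The same exponent governs a problem that has no phases.

**Theorem 3.** *In a database of disorder at most $D$, the nearest other object of every object can be found w.h.p. with $O(nD^{7/4}\log^3n)$ questions. If $D\ge D_0$ and $n\ge D^4$, finding all of them with probability $2/3$ requires at least $nD^{7/4}/\log^cD$ questions.*

Finally, Theorem 2 cannot be extended as stated beyond $Q\approx D^2$.

**Theorem 4.** *There is a scheme that succeeds w.h.p. with $L=O(nD\log^3n)$ and $Q=O(\kappa D^2\log n+D\log^2n)$.*

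Thus, when ranks are nearly symmetric, the learning cost drops abruptly at $Q\approx D^2$, from about $nD^{3/2}$ to at most about $nD$.

## IV. Learning for a Given Search Budget

### A. Hierarchical Data Structure

Let $B$ be a power of four with $2D\le B<8D$. We use the disorder only through the implication
$$\sigma(x,z)\le a\ \text{ and }\ \sigma(z,y)\le a\quad\Longrightarrow\quad r_x(y)\le Ba\ \text{ and }\ r_y(x)\le Ba.\tag{1}$$

A *scale* is a power of two. Let $\Lambda$ be a sufficiently large constant multiple of $\log n$, rounded up. For each scale $k<n$, the sample $S_k$ contains each database object independently with probability $\min\{1,\Lambda/k\}$. For $k\ge n$, let $S_k=\{o\}$ for a fixed object $o$. Write $\phi_k(x)$ for the member of $S_k$ nearest to $x$. W.h.p., the following hold for all $x\in\mathcal T^+$ (Appendix A).

- **(P1)** $r_x(\phi_k(x))\le k$ at every scale.
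- **(P2)** If $k<n$ and $a\ge k$, at most $4\Lambda a/k$ members of $S_k$ have rank at most $a$ with respect to $x$. In particular, $|S_k|\le4\Lambda n/k$.

We assume both properties, and abort any run that exceeds its budget.

The basic operation passes lists down a tree. It takes a scale $k<n$, scales $k_0<\dots<k_J$ of which only the last is at least $n$, and radii $R_j\ge k$ with $R_J\ge n$. Level $j$ of the tree is $S_{k_j}$, and the parent of $x$ at level $j$ is $\phi_{k_{j+1}}(x)$.

> **Algorithm 1: Passing lists down.** Give the root the list $S_k$. For $j=J-1,\dots,0$, give each $x$ at level $j$ the $4\Lambda R_j/k$ members of its parent's list that are nearest to $x$ (all of them, if there are fewer).

**Lemma 1.** *Let $x_0\in S_{k_0}$ have ancestors $x_1,\dots,x_J$. Its list contains every $z\in S_k$ such that $r_{x_j}(z)\le R_j$ for all $j$. If the parents are known, Algorithm 1 asks $O\big(\frac{n\Lambda^2}{k}\sum_{j<J}R_{j+1}/k_j\big)$ questions.*

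Applying this with widely spaced levels lets us locate any object among the samples.

**Lemma 2.** *For any scale $k^*$, we can compute $\phi_k(x)$ for all $x\in\mathcal T$ and $k\ge k^*$ with $O(nD^2\log^3n/k^*+nD\log^2n)$ questions. Afterwards, $O(D\log^2n)$ questions give $\phi_k(q)$ for all $k\ge k^*$.*

Both lemmas are proved in Appendix A. The saving comes from spacing the levels more closely.

**Lemma 3.** *Let $k_j=B^{j/2}$ and $R_j=B^2k_j$. Let $x_0$ be the nearest neighbor of $q$, and let $z=\phi_k(q)$ with $k\le B$. Then $r_{x_j}(z)\le R_j$ for all $j$.*

*Proof.* Applying (1) through $q$ gives $r_{x_0}(z)\le Bk\le R_0$. Applying it through $x_0$ gives $\sigma(x_1,q)\le B^{3/2}$. A further application through $q$ gives $r_{x_1}(z)\le B^{5/2}=R_1$.

For any $j$, (P1) and (1) give $\sigma(x_j,x_{j+2})\le Bk_{j+2}=R_j$. So $r_{x_j}(z)\le R_j$ implies $r_{x_{j+2}}(z)\le BR_j=R_{j+2}$. ∎

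> **Algorithm 2: Learning and search at a scale $k\in[\sqrt B,B]$.**
>
> *Learning.* Apply Lemma 2 with $k^*=\sqrt B$. Run Algorithm 1 with the parameters of Lemma 3, so that every object of $S_1=\mathcal T$ gets a list. For each $z\in S_k$, take the objects whose lists contain $z$, and keep the $Bk+1$ nearest to $z$ as its *bucket*.
>
> *Search.* Compute $\phi_k(q)$, and return the member of its bucket nearest to $q$.

Appendix B deduces Theorem 1.

### B. Lower Bound

**Strings.** Fix an integer $h\ge1$ and put $\Delta=4^h$. We measure sets of bit positions in units of $2h$ bits, so a set $U$ of size $|U|=\rho$ can be filled in $\Delta^\rho$ ways. All sizes, lengths and indices below are multiples of $\delta=1/(2h)$. Fix $w\in[0,\frac12]$ and put $s=w+\frac12$. A *string* has eight blocks.

| Block | $A$ | $I$ | $C$ | $V$ | $X$ | $Y$ | $Z$ | $E$ |
|---|---|---|---|---|---|---|---|---|
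| Size | $s$ | $1-s$ | $1$ | $w$ | $\frac12$ | $\frac12$ | $\frac12$ | arbitrary |

The blocks $A,I,C$ are *local*, and the others are *global*. There are $N=\Delta^{3+s+|E|}$ strings. We write $[VX]_\rho$ for the prefix of size $\rho$ of the concatenation $VX$, and likewise for other concatenations. A *box* is one of the following:

- a prefix of $V$;
- $V$ together with prefixes of $X$, $Y$ and $Z$;
- $VXYZ$ together with a prefix of $E$.

A union of boxes is a box.

**Vertices.** There are $2h+3$ layers: a middle layer $\mathcal M$, left and right layers $\mathcal L_0,\mathcal R_0$, and left and right *outer* layers $\mathcal L_p,\mathcal R_p$ for $w<p\le s$. The *base* of $\mathcal L_p$ is $[VX]_p$, and that of $\mathcal R_p$ is $[VY]_p$. The other three layers have empty base.

Each layer holds one database object per string, except that $\mathcal M$ may hold from $1$ to $2h+4$. So $n$ can be any integer in $[(2h+3)N,(4h+6)N]$.

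Each vertex of $\mathcal R_0$ also has an *alias*, a string that agrees with its own outside $I$. For a database object, the alias is obtained by adding the contents of $V$ to $I$ modulo 2, after truncating or padding with zeros. This map is a bijection on strings. In addition, $\mathcal R_0$ has a *query vertex* for every string and every possible alias. Query vertices are not database objects.

**Edges.** A rule with *support* $U$ joins distinct vertices of the stated layers whenever their strings agree outside $U$. The edge has length $\rho=|U|$. Rules of type 5 use the alias of a vertex of $\mathcal R_0$ in place of its string. Below, $H$ and $p$ are the base and index of the outer layer involved.

| Type | Layers | Support | Lengths |
|---|---|---|---|
| 1 | within $\mathcal L_0$, within $\mathcal R_0$ | $[V]_\rho$ | $0<\rho\le w$ |
| 2 | $\mathcal L_0$ to $\mathcal L_p$, $\mathcal R_0$ to $\mathcal R_p$ | $H$ | $\rho=p$ |
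| 3 | within an outer layer | $[HZ]_\rho$ | $0<\rho\le p+\frac12$ |
| 4 | within an outer layer | $[HAIC]_\rho$ | $p+\frac12<\rho<p+2$ |
| 4 | within $\mathcal M$ | $[AIC]_\rho$ | $0<\rho<2$ |
| 5 | $\mathcal L_0$ or $\mathcal R_0$ to $\mathcal M$ | $[AIC]_\rho$ | $s<\rho<1+s$ |
| 5 | $\mathcal L_0$ or $\mathcal R_0$ to $\mathcal M$ | $[ACI]_\rho$ | $1+s\le\rho<2$ |
| 6 | any two layers, possibly equal | $AIC$ and any box containing both bases | $\rho\ge2$ |

**Distances.** The *cost* of a single edge is its length. The cost of a longer walk is the minimum, over all ways of cutting it into two nonempty walks, of one plus the larger of their costs. Let $d(\alpha,\beta)$ be the least cost of a walk from $\alpha$ to $\beta$, with $d(\alpha,\alpha)=0$. Then
$$d(\alpha,\beta)\le1+\max\{d(\alpha,\gamma),d(\gamma,\beta)\}.\tag{2}$$
Cost depends only on the sequence of lengths, and does not increase when terms are deleted. Hence the minimum is attained on a simple path.

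A *plant* is a pair $(t,q)\in\mathcal L_0\times\mathcal R_0$ such that the string of $t$ and the alias of $q$ agree outside $A\cup C$. Adding an edge of length $0$ between them turns $d$ into a function $d^+$, which also satisfies (2).

Fix distinct numbers $\eta_{\alpha\beta}\in(0,\delta)$ for the unordered pairs, independently of the plant. The instance for the plant is $\mathcal T\cup\{q\}$ with distances
$$1+\varepsilon\big(d^+(\alpha,\beta)+\eta_{\alpha\beta}\big).$$
For one sufficiently small $\varepsilon$, all these instances are perturbed regular simplices, and so are Euclidean. In each, $t$ is the nearest neighbor of $q$.

**Lemma 4.** *Every such instance has disorder $O(h^8\Delta)$ and asymmetry $O(h^8)$.*

Say that a plant *affects* a pair $\{\alpha,\beta\}$ if $d^+(\alpha,\beta)<d(\alpha,\beta)$.

**Lemma 5.** *An affected pair consists of a vertex $\alpha$ in a left layer and a vertex $\beta$ in a right layer. The string of $\alpha$ agrees with that of $t$ on $A,I,C,Y,E$. The string of $\beta$ agrees with that of $q$ on $A,I,C,X$. At least one of $\alpha,\beta$ agrees with $t$ on $Z$.*

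The proofs are in Appendices C–E. Informally, the neighborhood of $t$ extends along $X$ and that of $q$ extends along $Y$, so an affected pair identifies where they cross. The block $Z$ gives the outer layers neighbors of their own without spoiling this. Every other shortcut created by the plant is already present as an edge of type 5 or 6.

It follows that one learning question tests only $O(\Delta^w)$ of the $N\Delta^2$ plants at query vertices. Given $q$, one search question tests only $O(1)$ of its $\Delta^{3/2+w}$ candidates. Varying $w$ gives Theorem 2 (Appendix F).

## V. All Nearest Neighbors and Slower Searches

For Theorem 3, we run Algorithm 2 with $k\approx D^{3/4}$ and search for every database object. The lower bound takes $w=\frac14$ and plants an edge between two database objects. Their aliases then allow an affected pair to determine $V$ as well (Appendix G).

For Theorem 4, we move the work to the query. Each object records only its nearest sample in $S_B$, and the query enumerates all samples that its nearest neighbor might have recorded (Appendix H).

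## VI. Conclusions

With a search budget of $D^a$, the optimal learning cost per object is $D^2$ for $1\le a\le\frac32$ and $D^{7/2-a}$ for $\frac32\le a<2$, up to logarithmic factors. We have not determined the optimum for $a\ge2$, where we prove only upper bounds. In particular, we do not know whether the factor $\kappa$ in Theorem 4 is necessary.

## Appendix

### A. Proofs of Lemmas 1 and 2

We first check the samples. For $k<n$, at least $k$ database objects have rank at most $k$ with respect to $x$. So (P1) fails with probability at most $e^{-\Lambda}$. It is trivial for $k\ge n$. The count in (P2) has mean at most $2\Lambda a/k$, so by Chernoff's bound (P2) fails with probability at most $e^{-2\Lambda/3}$. Take a union bound over $x$, $k$ and integers $a\le n$.

*Lemma 1.* Suppose that $z$ is in the list of $x_{j+1}$. By (P2), it is among the $4\Lambda R_j/k$ members of $S_k$ nearest to $x_j$, so it is kept. Level $j$ has at most $4\Lambda n/k_j$ members, and each selects from a list of size at most $4\Lambda R_{j+1}/k$. Selection takes linearly many comparisons [9]. ∎

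*Lemma 2.* Process the scales $k<n$ in decreasing order, down to $k^*$. At scale $k$, run Algorithm 1 with $k_j=2kB^j$ and $R_j=Bk_j$. The parents are known from larger scales.

Since $\sigma(x_j,x_{j+1})\le R_j$, (1) shows that $r_{x_j}(z)\le R_j$ implies $r_{x_{j+1}}(z)\le R_{j+1}$. So each $x_0\in S_{2k}$ gets a list of size $O(\Lambda B)$ containing all $z\in S_k$ with $r_{x_0}(z)\le2kB$. This costs $O(n\Lambda^2B^2\log n/k)$ questions.

For any $x\in\mathcal T^+$, (P1) and (1) put $\phi_k(x)$ in the list of $\phi_{2k}(x)$. It is therefore found with $O(\Lambda B)$ questions. Summing over the scales gives both bounds. ∎

### B. Proof of Theorem 1

If $k\le\sqrt D$, use Lemma 2 with $k^*=1$ and return $\phi_1(q)$. Otherwise, increase $k$ by a constant factor to a scale in $[\sqrt B,B]$. If now $k\ge n$, scan the database. If not, use Algorithm 2.

Let $t$ be the nearest neighbor of $q$, and let $z=\phi_k(q)$. By Lemmas 1 and 3, the list of $t$ contains $z$. By (1), $r_z(t)\le Bk$. So $t$ is in the bucket of $z$, and the search finds it with $O(D\log^2n+Dk)$ questions.

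Lemma 2 costs $O(nD^{3/2}\log^3n)$. Since $R_{j+1}/k_j=B^{5/2}$, Algorithm 1 costs $O(nD^{5/2}\log^3n/k)$. Forming the buckets is linear in the total size of the lists, which is $O(n\Lambda B^2/k)$. The second term dominates. ∎

### C. Paths in the graph

Let $\pi$ be a simple path in the graph with a planted edge. Let $U$ be the union of its supports. Here we add $I$ to the support of each type 5 edge, and give the planted edge the support $AIC$. The strings at the ends of $\pi$ then agree outside $U$. Let $G$ be the global part of $U$.

Call $\pi$ *rigid* if it uses the planted edge, all its other edges have types 1–3, and it does not have type 3 edges on both the left and the right.

**Lemma 6.** *Let $\pi$ have cost $R$.*

*(a) If $\pi$ avoids the planted edge and has at least two edges, then $|U|\le R$.*

*(b) If $\pi$ uses the planted edge, then it is rigid or its ends satisfy $d\le R$.*

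*Proof.* The planted edge alone is rigid, so assume that $\pi$ has at least two edges. We use three facts read from the table.

- **(F1)** Edges of types 1–5 that touch a common layer have nested global parts.
- **(F2)** An unplanted edge of length $\rho<1+s$ has its local part inside $[AIC]_{\max\{1,\rho\}}$.
- **(F3)** If $\pi$ uses the planted edge and $|G|\le R-2$, then (b) holds.

For (F3), note that $G$ is a box. If an end of $\pi$ is in an outer layer, then $\pi$ leaves that layer by an edge of type 2 or 6, so $G$ contains its base. The ends are therefore joined by a type 6 edge of length $2+|G|$.

If $R\ge3+s$, all supports lie in $[AICVXYZE]_R$, and both claims follow. Otherwise, let $\theta\in[0,1)$ be the fractional part of $R$. A *link* is a path of cost at most $1+\theta$. It is either one edge of length at most $1+\theta$, or two edges of length at most $\theta$ each. It has no edge of type 6. By (F1), a two-edge link has a global part of size at most $\theta$.

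**Case 1: $R=1+\theta$.** Here $\pi$ is a two-edge link, and (F1) and (F2) give (a).

For (b), the path is rigid unless its other edge has type 5. That edge has length $\rho\in(s,\theta]$ and joins $t$ or $q$ to some $m\in\mathcal M$. By the definition of a plant, the string of $m$ agrees with both the string of $t$ and the alias of $q$ outside $[ACI]_{1+\rho}$. So $m$ is joined to both by type 5 edges of length $1+\rho\le R$.

**Case 2: $R=2+\theta$.** Here $\pi$ consists of two links.

*(a)* Suppose first that no edge is longer than 1. The local part has size at most 1 by (F2). We have $|G|\le1$ if both links are single edges, and $|G|\le1+\theta$ otherwise.

Now suppose that one link is an edge $e$ longer than 1, and consider the layer where the links meet.

- If it is not outer, then $e$ has no global part and $|G|\le\max\{\theta,s\}$. This suffices when $\theta\ge s$. When $\theta<s$, the local part has size at most $1+\theta$ by (F2), which again suffices.
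- If it is outer with base $H$, then the support of $e$ contains $H$. If every edge touches this layer, then $U\subseteq[HAIC]_{1+\theta}\cup Z$. Otherwise the second link is a type 2 edge, which adds nothing to the support of $e$, followed by an edge that adds at most 1.

*(b)* There are at most three unplanted edges. If all have types 1–3, then $\pi$ is rigid, since type 3 edges on both sides would need four. In the remaining cases we show that $|G|\le\theta$, and (F3) applies.

Suppose that $\pi$ has a type 4 edge in an outer layer of index $p$. A type 2 edge into that layer lies between it and the planted edge, and must share a link with another edge. Hence $p\le\theta$. If $\pi$ has three edges, then $|G|=p$. If it has four, all have length at most $\theta$, so $p+\frac12<\theta$. The remaining edge adds to the base at most a part of one of $X,Y,Z$. So $|G|\le p+\frac12<\theta$.

Otherwise $\pi$ has a type 5 edge and at most two further unplanted edges. Their global parts are nested. Indeed, a type 3 edge requires a type 2 edge at the same layer. Type 2 edges on both sides would give $\pi$ three ends, one in each outer layer and one in $\mathcal M$.

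So $G$, if nonempty, is the global part of one edge. If that edge shares a link, then $|G|\le\theta$. If not, the other link consists of the planted edge and the type 5 edge. Then the edge has type 1 or 2, and $|G|\le s<\theta$.

**Case 3: $R=3+\theta$ with $\theta<s$.** Both claims hold if $|G|\le1+\theta$, so assume that $|G|>1+\theta$.

The path has two halves. Each is a pair of links or a single edge of length at most $2+\theta$. This cuts $\pi$ into *pieces*: links, which we give weight 1, and *long* edges of length in $(1+\theta,2+\theta]$, which we give weight 2. The total weight is at most 4. An edge longer than $\theta$, and in particular any type 5 edge, is a piece by itself. No type 6 edge of $\pi$ touches an outer layer of index greater than $\theta$.

*Case 3.1: $\theta\ge w$.* Since $|G|>w+1+(\theta-w)$, the set $G$ contains more than $\theta-w$ of each of $X$, $Y$ and $Z$. No type 6 edge supplies that much of any of them. Hence $\pi$ visits some $\mathcal L_p$ and some $\mathcal R_{p'}$ with $p,p'>\theta$. It also has a type 3 edge $e$ longer than $\theta$.

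A minimal subpath from $\mathcal L_p$ to $\mathcal R_{p'}$ begins and ends with type 2 edges, each a piece by itself. Its middle runs from $\mathcal L_0$ to $\mathcal R_0$. If $e$ were in the middle, the middle would have at least three pieces, which is too many. So $\pi$ consists of $e$, the two type 2 edges, and one link from $\mathcal L_0$ to $\mathcal R_0$. That link cannot pass through $\mathcal M$. It is therefore the planted edge, possibly with a type 1 edge. Thus $\pi$ is rigid, and the situation of (a) does not arise.

*Case 3.2: $\theta<w$.* Now every type 2 edge is a piece by itself. Type 6 edges avoid all outer layers, and their global parts lie in $V$. If $\pi$ visits at most one outer layer, all its global parts are nested. Since $|G|>1+\theta$, this gives:

$(*)$ If $\pi$ visits at most one outer layer, it has a long edge of type 3.

*(a)* If no long edge has a local part, then (F2) bounds the local part of $U$ by $1+\theta$. Also $|G|\le w+\frac32\le2$, so we are done.

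Otherwise one half is a long edge $e$ of type 4, 5 or 6. Suppose that $e$ touches no outer layer. The other half then spends a piece on entering one, and has at most one link left. This contradicts $(*)$.

So $e$ has type 4 and lies in an outer layer, say $\mathcal L_p$. The other half cannot reach a right outer layer in two pieces. Hence $G\subseteq VXZ$ and $|G|\le1+w\le1+p$. All local parts lie in $[AIC]_{2+\theta-p}$. This is clear for long edges, which lie in $\mathcal L_p$, and it follows from (F2) for links. Thus $|U|\le3+\theta$.

*(b)* The piece containing the planted edge contains at most a type 1 edge besides. If $\pi$ visits at most one outer layer, then this piece, a type 2 edge and the long edge from $(*)$ exhaust the weight. So $\pi$ is rigid.

Otherwise $\pi$ consists of this piece, type 2 edges into two different outer layers, and at most one more link $\lambda$. It is rigid unless $\lambda$ has an edge of type 4 or 5.

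Suppose that it does. Then $\lambda$ is a single edge or lies inside $\mathcal M$. So each of the two outer layers is entered by only one edge, and contains an end of $\pi$. The path cannot visit $\mathcal M$, which would contain a third end. Hence $\lambda$ is a type 4 edge in one of the outer layers, of index $p$ say. The other outer layer adds at most $\frac12$ to its base. Therefore $|G|\le p+\frac12$, which is less than the length of $\lambda$ and so less than $1+\theta$. This is a contradiction. ∎

### D. Proof of Lemma 4

Let $0\le R\le3+s+|E|$, a range that contains all values of $d$. Let $\mathcal B(\alpha,R)$ consist of $\alpha$ and the database objects $\beta$ with $d(\alpha,\beta)\le R$. We claim that
$$\Delta^R\le\#\mathcal B(\alpha,R)\le K\Delta^R,\qquad K=c_0h^8,$$
for an absolute constant $c_0\geq 1$.

For the lower bound, every layer has a rule of every positive length in this range. The layers $\mathcal L_0,\mathcal R_0$ use types 1, 2, 5 and 6. The outer layers use types 3, 4 and 6. The layer $\mathcal M$ uses types 4 and 6.

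For the upper bound, Lemma 6(a) shows that a path with several edges changes the string only inside a set of size at most $R$. This set is a union of prefixes of blocks. If $R<3+s$, there are at most $(2h+1)^7$ such sets. If $R\ge3+s$, one set suffices. Each string carries at most $4h+6$ database objects. Single edges obey the same count, because the alias map on database objects is a bijection. This proves the claim.

A path that uses the planted edge ends with an unplanted, possibly empty, path from $t$ or $q$, of no greater cost. Hence the $d^+$-ball of radius $R$ about $\alpha$ in $\mathcal T^+$ lies in $\mathcal B(\alpha,R)\cup\mathcal B(t,R)\cup\mathcal B(q,R)$. It also contains $\mathcal B(\alpha,R)$. Since $\Delta^\delta=2$, all distinct $\alpha,\beta\in\mathcal T^+$ satisfy
$$\tfrac12\Delta^{d^+(\alpha,\beta)}\le r_\alpha(\beta)\le3K\Delta^{d^+(\alpha,\beta)}.$$
So the asymmetry is at most $6K$. By (2), the disorder is at most $6K\Delta$. ∎

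### E. Proof of Lemma 5

Take a cheapest simple path between the two vertices of an affected pair. It uses the planted edge, and by Lemma 6(b) it is rigid. Its part starting at $t$ stays in left layers and changes only $V,X,Z$. Its part starting at $q$ stays in right layers and changes only $V,Y,Z$. At most one of these parts changes $Z$. Finally, $t$ and $q$ agree on all global blocks. ∎

### F. Proof of Theorem 2

Let $h$ be the largest integer with $6K\Delta\le D$. Then $\Delta=\Omega(D/\log^8D)$. Choose the least $w\ge0$ with $\Delta^{3/2+w}\ge9Q$. For large $c$, the hypothesis on $Q$ ensures that $w\le\frac12$. Since $n\ge D^4\ge(2h+3)\Delta^4$, we can choose $E$ and the multiplicities in $\mathcal M$ to get exactly $n$ objects.

Choose $(t,q)$ uniformly among the plants in which $q$ is a query vertex. There are $N\Delta^{1-s}$ choices of $q$, each with $\Delta^{1+s}$ choices of $t$. So there are $N\Delta^2$ plants.

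By Lemma 5, an affected pair determines the strings of $t$ and $q$, apart from their common block $V$ and at most two options for $Z$. The strings determine the alias of $q$. Hence a fixed pair is affected by at most $2\Delta^w$ plants. Once $q$ is fixed, it is affected by at most one.

Fix the random bits of the scheme. Consider a reference run in which every question is answered from $d$ instead of $d^+$, stopped at the budgets $L$ and $Q$. Its learning phase does not depend on the plant. Its search phase and output depend only on $q$. The true run coincides with the reference run unless the latter asks about an affected pair. Each question involves two pairs, so the success probability is at most
$$\frac{2L\cdot2\Delta^w}{N\Delta^2}+\frac{2Q+1}{\Delta^{1+s}},$$
where the additional 1 covers the reference run guessing $t$.

The second term is at most $\frac13$. Averaging over the random bits, success with probability $\frac23$ forces
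$$L\ge N\Delta^{2-w}/12.$$
By the choice of $w$, either $w=0$ or $\Delta^{3/2+w}<18Q$. Hence $\Delta^{2-w}\ge\min\{\Delta^2,\Delta^{7/2}/(18Q)\}$. Since $N\ge n/(4h+6)$, the theorem follows. ∎

### G. Proof of Theorem 3

*Upper bound.* Lemma 3 and Appendix B use only $\sigma(q,t)\le1$ and $\sigma(q,\phi_k(q))\le k$. These also hold when $q\in\mathcal T$ and $t$ is its nearest other object. Take $k=D^{3/4}$, rounded as in Appendix B. For each $q\in\mathcal T$, scan the bucket of $\phi_k(q)$, ignoring $q$ itself. Under (P1) and (P2), all the answers are correct. The total cost is $O(nD^{7/4}\log^3n)$.

*Lower bound.* Let $h$ be the largest even integer with $6K\Delta\le D$, and let $w=\frac14$. Then $|V|=|I|=\frac14$. Choose uniformly among the $N\Delta^{7/4}$ plants in which $q$ is a database object.

For these plants, the common block $V$ is the sum modulo 2 of the $I$ blocks of $t$ and $q$. By Lemma 5, each pair is therefore affected by at most two plants.

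Fix the random bits of an algorithm that asks $L$ questions. Its reference run does not depend on the plant, and it names one neighbor for each $q$. Its success probability is thus at most $4L/(N\Delta^{7/4})+\Delta^{-7/4}$. This gives $L=\Omega(N\Delta^{7/4})$. ∎

### H. Proof of Theorem 4

If $B\ge n$, scan the database. Otherwise apply Lemma 2 with $k^*=B$, and put each $x\in\mathcal T$ in the bin of $\phi_B(x)$. By (P1), each bin has at most $\kappa B+1$ members.

Run Algorithm 1 with $k=B$, $k_j=B^{j+2}$ and $R_j=Bk_j$. As in Appendix A, each $z\in S_{B^2}$ gets a list of size $O(\Lambda B^2)$ containing all $y\in S_B$ with $r_z(y)\le B^3$. Learning costs $O(nD\log^3n)$ in total.

Let $t$ be the nearest neighbor of $q$, and put $y=\phi_B(t)$ and $z=\phi_{B^2}(q)$. By (1), $r_q(y)\le B^2$, and then $r_z(y)\le B^3$. The search computes $z$ and selects the $4\Lambda B$ members of its list nearest to $q$. By (P2), these include $y$. Scanning their bins finds $t$, with $O(\kappa D^2\log n+D\log^2n)$ questions in all. ∎
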